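# On Tractable Friction: A Dichotomy for Linear Regression with Bounded Signals

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Background · 2. Friction Model and Problems · 3. Preliminaries · 4. Convex Fibers · 5. Non-Convex Fibers · 6. Consensus-Halving and the Exponent · 7. Open Problems

## 1. Background

A regression response is often recorded only after it has been rounded, censored or otherwise distorted. Rosett [17] studied one such distortion, a dead zone in which small changes go unrecorded. Zhu [20] proposed a general *friction model*, in which one observes $y=\phi(w^*\cdot x+\zeta)$ for Gaussian noise $\zeta$ and an arbitrary known function $\phi$. That report shows that the log-likelihood is concave when the level sets of $\phi$ are convex. It also observes that some functions outside this class still identify a Gaussian mean, uses Consensus-Halving to build functions that do not, and asks for an efficient regression algorithm.

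The convex case is now well understood. Building on Fotakis, Kalavasis, Kontonis and Tzamos [7], the work of Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [15] shows that a convex partition fails to identify the mean only if it consists of parallel slabs. It also gives an efficient regression algorithm for friction with convex level sets. Without convexity, mean estimation is NP-hard [7], but the hard partitions are high-dimensional and encode the instance. These results leave open which fixed friction functions permit efficient regression. We answer this question for bounded signals.

**Summary of Results.** We allow $k$ latent responses, so that $y=\phi(W^*x+\zeta)$ with $W^*\in\mathbb R^{k\times d}$. We fix $k$, a known measurable $\phi$, and a bounded polytope $\Omega$ that contains the signal $W^*x$. The covariates are otherwise arbitrary. The learner must return a regressor whose signal lies in $\Omega$ and reproduces the law of $y$ within $\varepsilon$, on all but an $\varepsilon$ fraction of covariates.

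Let $P_t$ be the law of $\phi(t+\zeta)$. The complexity is decided by the level sets of the map $t\mapsto P_t$ on $\Omega$, which we call *fibers* (Theorem 4).

- If every fiber is convex, the problem takes polynomial time for every fixed $\varepsilon$, and quasi-polynomial time in general.
- If $\phi$ identifies the mean on $\Omega$, possibly up to slabs, the time is polynomial in both $d$ and $1/\varepsilon$. No convexity of the level sets of $\phi$, monotonicity, nonsingular Fisher information or warm start is needed.
- If even one fiber is not convex, then for some constant $\varepsilon$ there is no polynomial-time algorithm unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Under this complexity assumption, a nontrivial friction function with $k=1$ therefore permits polynomial-time regression exactly when it identifies the mean on $\Omega$ (Corollary 5). Finally, we use Consensus-Halving to show that, for statistical query algorithms, no single exponent works for all identifiable pairs $(\phi,\Omega)$ (Theorem 16).

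Several earlier results are close to ours. Monotone Lipschitz links can be learned under arbitrary bounded covariates [14]. Smooth links can be learned by polynomial approximation, although the output is then not a regressor [18]. General single-index links [5] and self-selection with a hidden index [4, 9] have been studied under Gaussian covariates. Convexity also marks a boundary of tractability for exact semialgebraic constraint problems that contain linear programming [3]. That result does not apply here, since our constraints hold only approximately, only on most covariates, and treat all rows of $W^*$ alike.

We borrow three techniques. Algorithm 1 is a vector-valued form of the level-set boosting of Globus-Harris, Harrison, Kearns, Roth and Sorrell [10]. What we add is that identifiability forces a weak learner of bounded degree. The decoding in Section 5 is modeled on rounding by conditioning [1], with a different potential because our measures are vector-valued. Section 6 uses the hidden-direction method of [6].

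## 2. Friction Model and Problems

**Definition 1.** A *friction function* is a Borel map $\phi$ from $\mathbb R^k$ to a Euclidean space of labels. For $t\in\mathbb R^k$, let $P_t$ be the law of $\phi(t+\zeta)$, where $\zeta\sim\mathcal N(0,I_k)$.

**Definition 2.** A *window* is a compact convex rational polytope $\Omega\subset\mathbb R^k$ with nonempty interior. The *fibers* of $\phi$ are the sets $\{t\in\Omega:P_t=P_s\}$ for $s\in\Omega$. We call $\phi$ *identifiable* on $\Omega$ if every fiber is a point.

Let $V$ be the subspace of vectors $v$ such that $P_{t+\lambda v}=P_t$ for all $t\in\mathbb R^k$ and $\lambda\in\mathbb R$. We call $\phi$ *identifiable up to slabs* on $\Omega$ if $s,t\in\Omega$ and $P_s=P_t$ imply $s-t\in V$. In that case every fiber is convex.

### 2.1. Problem Setting – Linear Regression

**Definition 3.** In the problem $\mathrm{REG}(\phi,\Omega)$ we are given $\varepsilon\in(0,1/10]$ and independent samples
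$$x\sim\mathcal D,\qquad y=\phi(W^*x+\zeta),$$
with $\zeta$ independent of $x$. The distribution $\mathcal D$ on $\mathbb R^d$ and the matrix $W^*\in\mathbb R^{k\times d}$ are unknown, and $W^*x\in\Omega$ almost surely. A matrix $W$ *fits* $x$ if
$$Wx\in\Omega\qquad\text{and}\qquad \mathrm{TV}(P_{Wx},P_{W^*x})\le\varepsilon .$$
With probability at least $9/10$, we must output $\widehat W$ that fits all but an $\varepsilon$ fraction of $\mathcal D$.

Throughout, $\phi$ and $\Omega$ are fixed, and constants and exponents may depend on them. Running times refer to rational covariates and omit a polynomial in their bit length. Labels are read digit by digit, so membership in a half-open dyadic box can be tested. The algorithms use the following form of the assumption that $\phi$ is known.

**Assumption 1.** For each dyadic box $B$, given a rational $t\in\Omega$, we can compute $P_t(B)$ within $\eta$ in time polynomial in $1/\eta$ and the length of $t$. A randomized procedure, such as simulating $\phi(t+\zeta)$, suffices.

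### 2.2. The Dichotomy

**Theorem 4.** *Let $\phi$ be a friction function satisfying Assumption 1, and let $\Omega$ be a window.*

1. *If every fiber is convex, then $\mathrm{REG}(\phi,\Omega)$ can be solved in time*
$$(d+1)^{O(\log(1/\varepsilon)/\log\log(1/\varepsilon))}\,\mathrm{poly}(1/\varepsilon).$$
2. *If $\phi$ is identifiable up to slabs on $\Omega$, it can be solved in time $\mathrm{poly}(d,1/\varepsilon)$.*
3. *If some fiber is not convex, there is a constant $\varepsilon_0>0$ such that it cannot be solved to accuracy $\varepsilon_0$ in polynomial time unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

The algorithms contain finitely many constants that depend on $(\phi,\Omega)$. We prove that these exist, but do not give a procedure for finding them.

**Corollary 5.** *Suppose that Assumption 1 holds and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Let $k=1$, and suppose $t\mapsto P_t$ is not constant. Then $\mathrm{REG}(\phi,\Omega)$ can be solved in time $\mathrm{poly}(d,1/\varepsilon)$ if and only if $\phi$ is identifiable on $\Omega$. The same holds for any $k$ if all fibers are finite.*

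*Proof:* When $k=1$, some function $t\mapsto P_t(B)$ is nonconstant, and it is analytic by the proof of Lemma 8. Hence the fibers are finite. A finite fiber is convex only if it is a point, so either part (2) or part (3) of Theorem 4 applies. □

**Example 1** (Classification). For $\phi=\mathbb 1_{[-1,1]}$, the probability of the label $1$ is a strictly decreasing function of $|t|$. Regression is polynomial on $[0,R]$ and hard on $[-R,R]$.

**Example 2** (Wrap-Around). For $\phi(z)=z\bmod 1$, the first Fourier coefficient of $P_t$ determines $t$ modulo $1$. Regression is polynomial on windows of length less than $1$ and hard on all others.

**Example 3** (Partial Observability). Let $\phi(z_1,z_2)=\mathbb 1\{z_1>0,\ z_2>0\}$, as in [16] with independent errors. The label $1$ has probability $\Phi(t_1)\Phi(t_2)$, where $\Phi$ is the normal distribution function. This function is strictly log-concave, so its level curves contain no segments. Regression is hard on every window.

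**Example 4** (A Collapsed Segment). For $\phi(z_1,z_2)=z_1\,\mathrm{sgn}(z_2)$ we have
$$P_t=\Phi(t_2)\,\mathcal N(t_1,1)+(1-\Phi(t_2))\,\mathcal N(-t_1,1).$$
On $[0,1]^2$, one fiber is the segment $t_1=0$ and the others are points. Part (1) of Theorem 4 applies, but part (2) does not.

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\Pi$ for the orthogonal projection onto $V^\perp$, and $\rho=\max(1,\operatorname{diam}\Omega)$. We use the following published results.

**Theorem 6.** *Let $Q\subset\mathbb R^n$ be a compact polytope.*

1. *(Noetherianity [8, Théorème I.9].) Every family of real-analytic functions on $\mathbb R^n$ has a finite subfamily with the same common zeros in $Q$.*
2. *(Łojasiewicz inequality [2, Theorem 6.4].) If $f,g$ are real-analytic and every zero of $f$ in $Q$ is a zero of $g$, then $|g|^m\le C|f|$ on $Q$ for some $C$ and some integer $m\ge1$.*

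**Theorem 7** (Truncated Least Squares [11, Theorem 11.3]). *Let $(x,Y)$ have any distribution with $Y\in[0,1]$, and put $p(x)=\mathbb E[Y\mid x]$. Let $\hat f$ be a least-squares fit to $n$ samples over a linear space $\mathcal H$ of dimension $D$, clipped to $[0,1]$. For an absolute constant $C_0$,*
$$\mathbb E(\hat f(x)-p(x))^2\le 8\inf_{f\in\mathcal H}\mathbb E(f(x)-p(x))^2+C_0\,\frac{D(1+\log n)}{n}.$$

However irregular $\phi$ is, the noise lets us replace $P_t$ by finitely many analytic statistics.

**Lemma 8.** *There are dyadic boxes $B_1,\dots,B_L$ such that $G(t)=(P_t(B_1),\dots,P_t(B_L))$ is real-analytic and the following hold.*

1. *For $s,t\in\Omega$, we have $G(s)=G(t)$ if and only if $P_s=P_t$.*
2. *$L^{-1/2}|G(s)-G(t)|\le\mathrm{TV}(P_s,P_t)\le|s-t|$ for all $s,t\in\mathbb R^k$.*
3. *Let $T_{s,K}$ be the degree-$K$ Taylor polynomial of $v\mapsto G(s+v)$ at $0$. If $K\ge4\rho^2$ and $|v|\le\rho$, then*
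$$|G(s+v)-T_{s,K}(v)|\le 2\sqrt L\,e^{K/2}\big(|v|/\sqrt K\big)^{K+1}.$$
4. *There is a real-analytic function $\Delta(s,t)\ge\mathrm{TV}(P_s,P_t)^2$ that vanishes whenever $P_s=P_t$.*

*Proof:* For a Borel set $B$, the formula
$$P_t(B)=(2\pi)^{-k/2}\int_{\phi^{-1}(B)}\exp\Big(-\tfrac12\sum_i(z_i-t_i)^2\Big)\,dz$$
defines an entire function of $t\in\mathbb C^k$, of modulus at most $e^{|\operatorname{Im}t|^2/2}$.

Dyadic boxes determine a probability measure. So (1) follows by applying Theorem 6(1) on $\Omega\times\Omega$ to the functions $P_s(B)-P_t(B)$.

The first inequality in (2) is immediate. The second holds for the underlying Gaussians, and applying $\phi$ cannot increase total variation.

For (3), fix a real unit vector $\omega$. The function $\lambda\mapsto P_{s+\lambda\omega}(B)$ is bounded by $e^{K/2}$ on the circle $|\lambda|=\sqrt K$. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $e^{K/2}K^{-j/2}$. Sum over $j>K$ at $\lambda=|v|\le\sqrt K/2$.

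For (4), the density of $P_t$ with respect to $P_0$ is
$$f_t(y)=\mathbb E\big[e^{t\cdot\zeta-|t|^2/2}\mid\phi(\zeta)=y\big].$$
The Hermite expansion of $e^{t\cdot\zeta-|t|^2/2}$ is a power series in $t$ that converges absolutely in $L^2$ for all $t$. Conditional expectation is a contraction, so the same is true of $f_t$. Hence $\Delta(s,t)=\int(f_s-f_t)^2\,dP_0$ is analytic. It dominates $\mathrm{TV}^2$ by Cauchy–Schwarz. □

The qualitative hypotheses of Theorem 4 now give polynomial bounds.

**Lemma 9.** *There are constants $C$ and $m\ge1$ with the following properties.*

1. *Suppose every fiber is convex. If $t\in\Omega$ and $u$ lies in the convex hull of $\{t'\in\Omega:|G(t')-G(t)|\le\eta\}$, then $\mathrm{TV}(P_u,P_t)^m\le C\eta$.*
2. *Suppose $\phi$ is identifiable up to slabs. Then $|\Pi(t-s)|^m\le C|G(t)-G(s)|$ for all $s,t\in\Omega$.*

*Proof:* For (1), Carathéodory's theorem writes $u=\sum_{j=0}^k\lambda_jt_j$ with each $t_j$ in the given set. On the product of $\Omega^{k+2}$ with the simplex of weights $\lambda$, consider
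$$f=\sum_j|G(t_j)-G(t)|^2,\qquad g=\Delta\Big(\sum_j\lambda_jt_j,\ t\Big).$$
If $f=0$, all the $t_j$ lie in the fiber of $t$. So does their convex combination, and hence $g=0$. Theorem 6(2) gives $\mathrm{TV}(P_u,P_t)^{2m}\le g^m=O(\eta^2)$.

For (2), apply Theorem 6(2) to $f=|G(t)-G(s)|^2$ and $g=|\Pi(t-s)|^2$. Both left-hand sides are bounded, so we may use the larger of the two exponents in both parts. □

## 4. Convex Fibers

The algorithm has two stages. It first predicts $p(x)=G(W^*x)$ without searching for $W^*$. It then converts the predictions into linear constraints on $W^*$.

### 4.1. Prediction

Approximating $G$ uniformly within $\varepsilon$ may require a degree that grows as $\varepsilon\to0$. Under identifiability, a fixed degree is enough to improve any constant guess by a fixed factor at every point of the window.

**Lemma 10.** *Suppose $\phi$ is identifiable up to slabs. There is a constant $K$ such that, for every $c\in\mathbb R^L$, some polynomial map $q_c$ of degree at most $K$ satisfies*
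$$|G(t)-q_c(t)|\le\tfrac16\,|G(t)-c|\qquad\text{for all }t\in\Omega .$$

*Proof:* Let $s\in\Omega$ minimize $|G(s)-c|$. Then $|G(t)-G(s)|\le2|G(t)-c|$ for all $t\in\Omega$. Put $v=\Pi(t-s)$ and $q_c(t)=T_{s,K}(v)$. By the definition of $V$, we have $G(t)=G(s+v)$. For $K\ge\max(m,4\rho^2)$, Lemmas 8(3) and 9(2) give
$$|G(t)-q_c(t)|\le\theta_K|v|^m\le2C\theta_K|G(t)-c|,\qquad \theta_K=\frac{2\sqrt L\,e^{K/2}\rho^{K+1-m}}{K^{(K+1)/2}} .$$
The number $\theta_K$ does not depend on $c$, and it tends to $0$ as $K\to\infty$. □

Let $\Gamma=\{0,\alpha,2\alpha,\dots,1\}^L$, where $1/\alpha$ is an integer.

> **Algorithm 1** Repeated Polynomial Regression
>
> **Input:** degree $K$, number of rounds $J$, grid step $\alpha$, batch size $n$.
>
> Set $h_0\equiv0$. For $j=1,\dots,J$:
>
> 1. Let $\mathcal H_j$ be the span of the functions $\mathbb 1\{h_{j-1}(x)=c\}\,x^a$, for $c\in\Gamma$ and monomials $x^a$ of degree at most $K$.
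> 2. On $n$ fresh samples, fit each indicator $\mathbb 1\{y\in B_l\}$ by least squares over $\mathcal H_j$.
> 3. Let $h_j$ be the vector of the $L$ fits, clipped to $[0,1]^L$ and rounded to $\Gamma$.
>
> **Return** $h_J$.

**Proposition 11.** *For every friction function and every $\xi\in(0,1/10]$, Algorithm 1 with suitable parameters returns $h$ such that*
$$\mathbb E|h(x)-p(x)|^2\le\xi,$$
*where the expectation includes the training samples. Training and evaluation take time $(d+1)^{O(K)}\mathrm{poly}(1/\xi)$, with $K=O(\log(1/\xi)/\log\log(1/\xi))$. If $\phi$ is identifiable up to slabs, we can take $K=O(1)$.*

*Proof:* Let $e_j=\mathbb E|h_j(x)-p(x)|^2$. Conditionally on $h_{j-1}$, the space $\mathcal H_j$ is fixed and has dimension at most $D=|\Gamma|(d+1)^K$. Apply Theorem 7 to each coordinate, and use $(a+b)^2\le2a^2+2b^2$ for the rounding. This gives
$$e_j\le16\,\mathbb E\inf_{f\in\mathcal H_j^L}\mathbb E_x|f(x)-p(x)|^2+2L\Big(C_0\frac{D(1+\log n)}n+\alpha^2\Big).\tag{4.1}$$
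Since $L$ is constant, we can make the last term at most $\xi/4$ with $\alpha=\Theta(\sqrt\xi)$ and $n=(d+1)^{O(K)}\mathrm{poly}(1/\xi)$.

For general $\phi$, take $J=1$. Fix $s\in\Omega$ and use $f(x)=T_{s,K}(W^*x-s)$ in (4.1). By Lemma 8(3), its error is at most $K^{-K/4}$ once $K$ exceeds a constant. The stated choice of $K$ therefore gives $e_1\le\xi$.

If $\phi$ is identifiable up to slabs, take $K$ from Lemma 10 and use
$$f(x)=q_{h_{j-1}(x)}(W^*x).$$
This function belongs to $\mathcal H_j^L$, and $|f(x)-p(x)|\le\frac16|h_{j-1}(x)-p(x)|$ almost surely. Hence (4.1) gives $e_j\le e_{j-1}/2+\xi/4$. Since $e_0\le L$, taking $J=\lceil\log_2(2L/\xi)\rceil$ gives $e_J\le\xi$. □

### 4.2. Algorithm

Choose a rational $\eta=\Theta(\varepsilon^m)$ with $\eta\le1$ and $6C\eta\le(\varepsilon/2)^m$, where $C$ and $m$ come from Lemma 9. Use a rational grid to cut $\Omega$ into $\mathrm{poly}(1/\varepsilon)$ closed cells of diameter at most $\eta/\sqrt L$. For each cell $Q$, use Assumption 1 to compute a vector $g_Q$ within $\eta$ of the value of $G$ at a vertex of $Q$. By Lemma 8(2), $|g_Q-G(t)|\le2\eta$ for all $t\in Q$.

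We write $\operatorname{dist}_1$ for distance in the $\ell_1$ norm.

> **Algorithm 2** Regression with Friction
>
> 1. Put $\beta=\varepsilon^2/(80k\rho)$, and obtain $h$ from Proposition 11 with $\xi=\beta\eta^2$.
> 2. Let $H(x)$ be the convex hull of the cells $Q$ with $|g_Q-h(x)|\le3\eta$. If there are none, let $H(x)=\Omega$.
> 3. Draw $n'$ fresh covariates $x_1,\dots,x_{n'}$.
> 4. **Return** a minimizer $\widehat W$ of $\frac1{n'}\sum_i\operatorname{dist}_1(Wx_i,H(x_i))$ subject to $Wx_i\in\Omega$ for all $i$.

Each $H(x_i)$ is the convex hull of polynomially many rational points, so the last step is a linear program of polynomial size.

*Proof of Theorem 4(1) and (2):* Call $x$ *accurate* if $|h(x)-p(x)|\le\eta$. By Markov's inequality, $x$ is inaccurate with probability at most $\beta$, over $x$ and the training of $h$.

If $x$ is accurate, a cell containing $W^*x$ is selected in step 2. Moreover, every point $t'$ of a selected cell has $|G(t')-p(x)|\le6\eta$. By Lemma 9(1),
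$$W^*x\in H(x),\qquad \mathrm{TV}(P_u,P_{W^*x})\le\varepsilon/2\quad\text{for all }u\in H(x).\tag{4.2}$$
Define
$$H^+(x)=\{u\in\Omega:\operatorname{dist}_1(u,H(x))\le\varepsilon/2\}.$$
By (4.2) and Lemma 8(2), a matrix $W$ fits every accurate $x$ for which $Wx\in H^+(x)$.

The matrix $W^*$ is feasible for the linear program, and by (4.2) its expected objective is at most $k\rho\beta$. The objective of $\widehat W$ is no larger. So the expected fraction of indices with $\widehat Wx_i\notin H^+(x_i)$ is at most $2k\rho\beta/\varepsilon=\varepsilon/40$.

It remains to pass from the sample to $\mathcal D$. Condition on $h$. Since $k$ is fixed, each polytope $H^+(x)$ is defined by at most $M=\mathrm{poly}(1/\varepsilon)$ inequalities. On any $n'$ points, the conditions $Wx_i\in H^+(x_i)$ are thus determined by $n'M$ halfspaces in the $kd$ entries of $W$. They realize at most $(n'M+1)^{kd}$ patterns. By the Vapnik–Chervonenkis inequality [19], the largest gap over $W$ between the empirical and true probabilities of $Wx\notin H^+(x)$ has expectation
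$$O\Big(\sqrt{kd\log(n'M)/n'}\Big).$$
This is at most $\varepsilon/40$ for some $n'=\mathrm{poly}(d,1/\varepsilon)$.

The expected mass that $\widehat W$ does not fit is therefore at most $\beta+\varepsilon/20\le\varepsilon/10$. By Markov's inequality, this mass exceeds $\varepsilon$ with probability at most $1/10$. Since $1/\xi=\mathrm{poly}(1/\varepsilon)$, Proposition 11 gives both running times. □

**Corollary 12.** *Suppose that Assumption 1 holds and $\phi$ is identifiable on $\Omega$. In the setting of Definition 3, suppose also that $|x|\le B$ almost surely and $\mathbb E[xx^\top]\succeq\sigma^2I$, for known $B,\sigma>0$. Then with probability $9/10$ we can achieve $\|\widehat W-W^*\|_F\le\delta$ in time $\mathrm{poly}(d,B,1/\sigma,1/\delta)$.*

*Proof:* Here $V=\{0\}$, because $\Omega$ has nonempty interior. Put $E=\widehat W-W^*$. By Lemmas 8(2) and 9(2), $|Ex|=O(\varepsilon^{1/m})$ whenever $\widehat W$ fits $x$. So when Algorithm 2 succeeds,
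$$\sigma^2\|E\|_F^2\le\mathbb E_x|Ex|^2\le O(\varepsilon^{2/m})+\varepsilon B^2\|E\|_F^2 .$$
Take $\varepsilon$ below both $\sigma^2/(2B^2)$ and a small constant times $(\sigma\delta)^m$. □

**Remark 1.** The results also cover a fixed design with one response per point, which is the setting of [20]. If the algorithm needs $n$ samples and the design has at least $100n^2$ points, draw $n$ of them uniformly with replacement. No point repeats with probability at least $0.99$. The guarantees thus hold for the uniform distribution on the design, with success probability $0.89$.

## 5. Non-Convex Fibers

Suppose some fiber is not convex. Fibers are closed, so there are $s,t\in\Omega$ whose midpoint $u$ satisfies
$$P_s=P_t,\qquad\gamma:=\mathrm{TV}(P_s,P_u)>0 .$$
We will use $s$ and $t$ as truth values. The difficulty is that the learner may use any other point of the fiber, which could be a curve or a surface. The decoding below uses only that the fiber is bounded and misses $u$. We reduce from the following problem.

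**Theorem 13** (Håstad [12]). *It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most $9/10$ of the clauses.*

**Proposition 14.** *There is a constant $\varepsilon_0>0$ and a randomized polynomial-time reduction, with one-sided error, from the problem in Theorem 13 to $\mathrm{REG}(\phi,\Omega)$ at accuracy $\varepsilon_0$. The reduction uses samples from the two fixed laws $P_s$ and $P_u$. Its covariates have $O(1)$ nonzero entries, each of size $O(1)$.*

### 5.1. The Instance

Fix the constants
$$\Lambda=2k\rho,\quad \delta=\gamma^2/\Lambda,\quad N=\lceil2\rho/\delta\rceil,\quad \kappa=\delta^2/16,\quad r=\lceil80\Lambda^2/\kappa\rceil .$$

Consider a formula in variables $z\in\{0,1\}^n$. A real function $f$ of at most $3r$ of these variables has a unique multilinear expansion. Let $x(f)$ consist of a leading $1$, followed by the coefficients of $f$ on all monomials of degree at most $3r$. The dimension is $d=n^{O(1)}$. We identify subsets of the cube with their indicator functions.

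For a tuple of clauses $(C_1,\dots,C_r)$, let $\mathcal A_j$ be the partition of the cube according to the values of the variables in $C_1,\dots,C_j$. The partition $\mathcal A_0$ is trivial. The *tests* of the tuple are the following functions.

- **(T1)** Every union of cells of $\mathcal A_r$, including the empty union.
- **(T2)** The constant function $1/2$.
- **(T3)** The function $N\cdot A$, for every $j$ and every cell $A\in\mathcal A_j$ on which $C_j$ is false.

The number of tests of a tuple is at most a constant $M$. Put $\varepsilon_0=\min\{\gamma/5,\,1/(40M)\}$.

To generate a sample, choose $r$ clauses independently and uniformly, and then a uniform test $f$ of that tuple. Output the covariate $x(f)$. Draw its label from $P_u$ for (T2), and from $P_s$ otherwise.

If $z^*$ satisfies the formula, there is a matrix $W^*$ with
$$W^*x(f)=s+f(z^*)(t-s).$$
This signal is $s$ or $t$ for (T1), $u$ for (T2), and $s$ for (T3). The samples therefore form a valid instance of $\mathrm{REG}(\phi,\Omega)$, although they were generated without knowledge of $z^*$.

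### 5.2. Decoding

Suppose the formula is satisfiable and $\widehat W$ solves the instance to accuracy $\varepsilon_0$. Write
$$\widehat Wx(f)=b+\mu(f),$$
where $b\in\mathbb R^k$ and $\mu$ is linear in $f$. Call a tuple *good* if $\widehat W$ fits $x(f)$ for all its tests $f$. At most an $M\varepsilon_0\le1/40$ fraction of tuples are not good.

We regard $\mu$ as a vector-valued measure on the cube, and track the potential
$$\Psi_j=\sum_{A\in\mathcal A_j}\big(2\Lambda|\mu(A)|-|\mu(A)|^2\big).$$

**Lemma 15.** *Every good tuple has the following properties, for each $j$.*

1. *$\sum_{A\in\mathcal A_j}|\mu(A)|\le\Lambda$, and hence $0\le\Psi_j\le2\Lambda^2$.*
2. *If $C_j$ is false on $A\in\mathcal A_j$, then $|\mu(A)|\le\delta/2$.*
3. *Some $A\in\mathcal A_j$ has $|\mu(A)|\ge\delta$.*
4. *If $A\in\mathcal A_{j-1}$ splits into the cells $A_1,A_2,\dots$ of $\mathcal A_j$, then*
$$\Psi_j-\Psi_{j-1}\ge2\sum_{i<l}|\mu(A_i)|\,|\mu(A_l)|\ge0 .$$

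*Proof:* The zero function is a test, so $b\in\Omega$. For any test $f$ we also have $b+\mu(f)\in\Omega$. Thus $|\mu(f)|\le\rho$. Applied to (T3), this proves (2).

For (1), fix one of the $k$ coordinates. The cells on which this coordinate of $\mu$ is positive have a union of type (T1), and so do the cells on which it is negative. The absolute values of this coordinate therefore sum to at most $2\rho$. Now sum over the coordinates.

For (3), suppose every cell has $|\mu(A)|<\delta$. Form a union $f$ by including each cell independently with probability $1/2$. Then
$$\mathbb E\,|\mu(f)-\mu(1/2)|^2=\tfrac14\sum_A|\mu(A)|^2\le\delta\Lambda/4=\gamma^2/4 .$$
So some test $f$ of type (T1) has $|\mu(f)-\mu(1/2)|\le\gamma/2$. Since $\widehat W$ fits both $x(f)$ and $x(1/2)$,
$$\gamma\le\mathrm{TV}(P_s,P_{b+\mu(f)})+\frac\gamma2+\mathrm{TV}(P_{b+\mu(1/2)},P_u)\le2\varepsilon_0+\frac\gamma2<\gamma,$$
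a contradiction.

For (4), put $a=|\mu(A)|$ and $a'=\sum_i|\mu(A_i)|$. Then $a\le a'\le\Lambda$. The contribution of $A$ to $\Psi_j-\Psi_{j-1}$ equals
$$(2\Lambda-a-a')(a'-a)+2\sum_{i<l}|\mu(A_i)|\,|\mu(A_l)| .$$
Both terms are nonnegative, and the same holds for every other cell of $\mathcal A_{j-1}$. □

*Proof of Proposition 14:* The reduction runs the learner, within its time bound, on the samples above. For each subcube $A$ that fixes at most $3r-3$ variables, it defines an assignment $z^A$ by
$$z^A_v=1\quad\Longleftrightarrow\quad|\mu(z_v\cdot A)|>|\mu(A)|/2 .$$
It accepts if one of these polynomially many assignments satisfies more than $9/10$ of the clauses. It never accepts a negative instance. We show that it accepts whenever the formula is satisfiable and the learner succeeds.

On a good tuple, the increments $\Psi_j-\Psi_{j-1}$ are nonnegative and sum to at most $2\Lambda^2$. So at most $2\Lambda^2/\kappa\le r/40$ of them exceed $\kappa$. For a random tuple and a uniform $j\in\{1,\dots,r\}$, the event
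$$\text{the tuple is good and }\ \Psi_j-\Psi_{j-1}\le\kappa\tag{5.1}$$
therefore has probability at least $19/20$.

Fix $j$ and $C_1,\dots,C_{j-1}$ so that the conditional probability of (5.1) is at least $19/20$. Then at least $19/20$ of the choices of $C_j$ extend to a tuple satisfying (5.1). By Lemma 15(3), we can fix a cell $A\in\mathcal A_{j-1}$ with $|\mu(A)|\ge\delta$. This cell does not depend on $C_j$.

Take any such $C_j$. It splits $A$ into at most eight cells. Let $A_1$ maximize $|\mu(A_i)|$, so that $|\mu(A_1)|\ge\delta/8$. By Lemma 15(4),
$$\sum_{i>1}|\mu(A_i)|\le\frac{\kappa}{2|\mu(A_1)|}\le\frac\delta4 .$$
Hence $|\mu(A_1)|\ge3\delta/4$. By Lemma 15(2), the clause $C_j$ is true on $A_1$.

Let $z_v$ be a variable of $C_j$. The function $z_v\cdot A$ is the union of those $A_i$ on which $z_v=1$. If $z_v=1$ on $A_1$, then
$$|\mu(z_v\cdot A)|\ge|\mu(A)|-\delta/4\ge\tfrac34|\mu(A)|.$$
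Otherwise $|\mu(z_v\cdot A)|\le\delta/4\le\frac14|\mu(A)|$. So $z^A$ agrees with $A_1$ on the variables of $C_j$, and it satisfies $C_j$. The single assignment $z^A$ thus satisfies at least $19/20$ of the clauses. □

*Proof of Theorem 4(3):* Suppose there is a polynomial-time learner. Repeat the reduction polynomially many times, so that some choice of its coins and labels is correct on all inputs of a given length. Only polynomially many digits of the labels are read. Supplying them and the coins as advice gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. □

**Remark 2.** If $P_s$ and $P_u$ can be sampled efficiently, as in Examples 1–3, no advice is needed and the conclusion is $\mathsf{NP}=\mathsf{RP}$. More data would not help the learner, since the reduction knows the exact law of $y$ given every covariate.

**Remark 3.** The requirement $\widehat Wx\in\Omega$ was used only to bound $|\mu(f)|$ on (T1) and (T3). Hardness therefore persists if the learner's signals may lie in any fixed bounded set. The requirement can be dropped entirely if $\{t'\in\mathbb R^k:\mathrm{TV}(P_{t'},P_s)\le\varepsilon\}$ is bounded for some $\varepsilon>0$, as in Example 1.

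## 6. Consensus-Halving and the Exponent

One might hope for a single gradient method, with a fixed polynomial running time, that handles every identifiable friction function. We rule this out in the statistical query (SQ) model. There, an algorithm asks for expectations of functions $\psi(x,y)\in[-1,1]$ and receives them up to an additive *tolerance*.

**Theorem 16.** *For every $K\ge1$ there are a window $\Omega=[-R,R]$, a constant $\varepsilon_K>0$, and a step function $\phi:\mathbb R\to\{1,2,3,4\}$ with at most $5K+13$ discontinuities, such that the following hold.*

1. *The map $t\mapsto P_t$ is injective on $\mathbb R$.*
2. *Every SQ algorithm with tolerance $d^{-K/8}$ that solves $\mathrm{REG}(\phi,\Omega)$ to accuracy $\varepsilon_K$ makes at least $2^{c\sqrt d}$ queries, for a constant $c>0$ and all large $d$.*

Zhu [20] uses Consensus-Halving to destroy identifiability. We use it to hide moments, and then perturb the cuts to obtain identifiability. Links that hide many moments also appear in [5]. The additional property here is (1).

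We need the signed form of Consensus-Halving, due to Hobby and Rice [13]: for integrable $f_1,\dots,f_n$ on $\mathbb R$, some $\chi:\mathbb R\to\{\pm1\}$ with at most $n$ sign changes satisfies $\int\chi f_i=0$ for all $i$.

Write $\mathcal N(t;z)$ for the density of $\mathcal N(t,1)$ at $z$, and $\mathcal N(t;S)$ for the mass of a set $S$. Fix a bounded probability density $a$ that is positive on $[-R,R]$, vanishes elsewhere, and has the same first $K$ moments as $\mathcal N(0,1)$. To obtain one, truncate the Gaussian density to $[-R,R]$. Then restore its moments of orders $0,\dots,K$ by adding a polynomial of degree at most $K$ on $[-1,1]$. This correction tends to zero uniformly as $R\to\infty$, so a large integer $R$ works.

For a polynomial $p$, put
$$\widetilde p(z)=\int p(u)\,a(u)\,\mathcal N(u;z)\,du .$$
Call a set $S$ *balanced* if $\int_S\widetilde p=0$ for every $p$ of degree at most $K$ with $\int pa=0$. These are $K$ linear conditions.

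**Lemma 17.** *If $p\ne0$, then $\widetilde p$ has at most $\deg p$ real zeros, counted with multiplicity. If $s\ne t$ and $\deg p\le K$, then $\mathcal N(s;\cdot)-\mathcal N(t;\cdot)-\widetilde p$ has at most $K+4$ real zeros.*

*Proof:* We use the classical argument for Descartes' rule of signs. Up to a positive factor, each function has the form $F(z)=\int e^{zu-u^2/2}\,d\nu(u)$. The operator $d/dz-\lambda$ multiplies $\nu$ by $u-\lambda$. By Rolle's theorem, it lowers the number of real zeros by at most one.

For $\nu=pa\,du$, apply this operator at each real root of $p$, with multiplicity. The resulting measure is nonzero and has one sign, so its transform has no zeros. For $\nu=\delta_s-\delta_t-pa\,du$ with $p\neq0$, also apply the operator twice at $s$ and twice at $t$. If $p=0$, there is exactly one zero. □

**Lemma 18.** *There is a partition of $\mathbb R$ into four balanced sets of positive measure, with at most $5K+13$ cuts, for which $t\mapsto P_t$ is injective.*

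*Proof:* Apply Hobby–Rice to the functions $\widetilde p$ with $\deg p\le K$. This splits $\mathbb R$ into balanced sets $S_+$ and $S_-$ with at most $K+1$ cuts. Both have positive measure, because they halve $\widetilde 1$.

Apply it again to the functions $\mathbb 1_{S_+}\widetilde p$ with $\deg p\le2K+5$. The resulting $\chi$ splits $S_+$ into a set $A_+$ and its complement in $S_+$, using at most $2K+6$ cuts. Both parts are balanced and have positive measure.

We claim that $\chi$ changes sign at least $2K+6$ times along $S_+$. Suppose instead that $j\le2K+5$ points separate its signs. Choose $p\ne0$ of degree at most $j$ such that $\widetilde p$ vanishes at these points. By Lemma 17, they are its only zeros and are simple. Then $\chi\widetilde p$ has one sign almost everywhere on $S_+$, contradicting $\int_{S_+}\chi\widetilde p=0$.

At most $K+1$ of these sign changes occur across gaps of $S_+$. So at least $K+5$ cuts lie in its interior. Construct $A_-\subset S_-$ in the same way. The total number of cuts is at most $5K+13$.

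Now move the interior cuts $z_i$ of $S_+$ slightly, keeping $A_+$ balanced. The derivative of $\int_{A_+}\widetilde p$ with respect to $z_i$ is $\pm\widetilde p(z_i)$. By Lemma 17, the $K$ balance conditions have independent gradients. So the permitted positions form a smooth manifold $\mathcal M_+$. For $s\ne t$, the function
$$F_{s,t}(A_+)=\mathcal N(s;A_+)-\mathcal N(t;A_+)$$
has no critical point on $\mathcal M_+$. Indeed, Lagrange multipliers at a critical point would give a function $\mathcal N(s;\cdot)-\mathcal N(t;\cdot)-\widetilde p$ with $K+5$ zeros. Define $\mathcal M_-$ likewise.

The function $g(t)=\mathcal N(t;S_+)$ is analytic. It is nonconstant, since it lies in $(0,1)$ and tends to $0$ or $1$ at infinity. Hence $\{(s,t):s\ne t,\ g(s)=g(t)\}$ is a countable union of smooth manifolds $Z$ of dimension at most one. For each $Z$, the map
$$Z\times\mathcal M_+\times\mathcal M_-\to\mathbb R^2,\qquad(s,t,A_+,A_-)\mapsto\big(F_{s,t}(A_+),F_{s,t}(A_-)\big)$$
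is a submersion. Its zero set thus has dimension less than that of $\mathcal M_+\times\mathcal M_-$, and projects to a null set there. Choose $(A_+,A_-)$ outside these countably many null sets. Then no two distinct means give the same masses to $S_+$, $A_+$ and $A_-$. □

*Proof of Theorem 16:* Let $\phi$ label the partition of Lemma 18. For a unit vector $w$, let $w\cdot x$ have density $a$, and let the component of $x$ in $w^\perp$ be an independent standard Gaussian. Let $Q_w$ be the joint law of $x$ and $y=\phi(w\cdot x+\zeta)$.

The law $\pi$ of $y$ does not depend on $w$. Put $Q_0=\mathcal N(0,I_d)\otimes\pi$. The likelihood ratio of $Q_w$ to $Q_0$ is
$$D_w(x,y)=\ell_y(w\cdot x),\qquad \ell_y(t)=\frac{a(t)P_t(y)}{\mathcal N(0;t)\,\pi(y)} .$$
Each $\ell_y$ is bounded and has Gaussian mean $1$. The level sets of $\phi$ are balanced and $a$ matches $K$ Gaussian moments, so the Hermite coefficients of $\ell_y$ of degrees $1,\dots,K$ vanish. The normalized degree-$j$ Hermite polynomials of $v\cdot x$ and $w\cdot x$ have correlation $(v\cdot w)^j$. Therefore, for a constant $C_1$,
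$$\big|\mathbb E_{Q_0}(D_v-1)(D_w-1)\big|\le C_1|v\cdot w|^{K+1}.$$

A random choice gives $2^{c'\sqrt d}$ unit vectors with pairwise $|v\cdot w|\le d^{-1/4}$, for a constant $c'>0$. Let $\tau=d^{-K/8}$. Suppose a query $\psi$ has $\mathbb E_{Q_w}\psi-\mathbb E_{Q_0}\psi>\tau$ for $n$ of these vectors. By Cauchy–Schwarz,
$$(n\tau)^2\le C_1n+C_1n^2d^{-(K+1)/4}.$$
So $n\le2C_1/\tau^2$ for large $d$, and the same bound holds for $-\psi$. Fix the coins of an algorithm making $q$ queries, and answer every query according to $Q_0$. These answers are valid for all but $4C_1q/\tau^2$ of the vectors.

If the output $\widehat w$ succeeds for $w$, Lemmas 8(2) and 9(2) give $|(\widehat w-w)\cdot x|=O(\varepsilon_K^{1/m})$ with probability at least $1-\varepsilon_K$. For $\widehat w\ne w$, this random variable has density $O(1/|\widehat w-w|)$. A small enough constant $\varepsilon_K$ therefore forces $|\widehat w-w|<1/2$. For large $d$, this holds for at most one of our vectors.

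The average success probability is thus at most $(1+4C_1q/\tau^2)\,2^{-c'\sqrt d}$, which proves the bound on $q$. □

## 7. Open Problems

Theorem 4 classifies every pair $(\phi,\Omega)$ at constant accuracy. For time polynomial in both $d$ and $1/\varepsilon$, the classification is complete when $k=1$ or the fibers are finite. The following questions remain.

- Can the running time in Theorem 4(1) be made polynomial in $d$ and $1/\varepsilon$ when the fibers are convex but $\phi$ is not identifiable up to slabs?
- What is the best exponent of $d$ for a given identifiable $\phi$? Our bounds are not optimized, and for convex level sets the algorithm of [15] remains preferable.
- What replaces the dichotomy when the signal is unbounded, or when $k$ grows?
- Corollary 5 shows that the identifiable functions are the tractable ones for $k=1$. Describing them directly through their level sets, as asked in [20], is not resolved here.
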